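\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sg}{\mathsf{g}}

\begin{document}

\title{Eigenvector overlaps and bulk eigenvalue statistics for sums and products of non-hermitian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sums $A+UBU^\dagger$ and products $AUBU^\dagger$, where $U$ is a Haar unitary and $A,B$ are deterministic matrices with bounded norms and convergent mixed moments. We work at points where the quaternionic addition or multiplication law, written as a saddle point equation, has a non-holomorphic solution. We exclude two degeneracies: both limiting operators satisfy quadratic equations, or both are normal with spectra on matching circles or lines. At the remaining points we prove that the mean diagonal overlap of left and right eigenvectors is given by the second part of the quaternionic Green's function, as predicted by Janik, N\"orenberg, Nowak, Papp and Zahed. We also prove that an individual overlap has an inverse gamma limit law, and that all local eigenvalue correlation functions converge to those of the complex Ginibre ensemble. No gaussian component, independence of entries, normality or bi-unitary invariance is assumed.
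\end{abstract}

\maketitle

\section{Introduction}

Sums and products of independent invariant matrices are the basic objects of free probability. For hermitian sums the theory reaches down to individual eigenvalues: the R transform gives the density, and the local statistics in the bulk are those of the GUE \cite{cl}. For non-hermitian matrices the place of the resolvent is taken by a quaternionic Green's function $\mathcal G=(G,\Gamma)$, which obeys an addition law \cite{jnpz,fz,jn} and a multiplication law \cite{bjn}. Burda and Swiech \cite{bs} gave a unified account of this calculus. They stressed that $\mathcal G$ contains more than the eigenvalue density $\rho=\pi^{-1}\partial_{\bar z}G$, and that the surplus should describe eigenvectors.

There is a precise prediction for this surplus. Let $O_{ii}=\|l_i\|^2\|r_i\|^2/|l_i^\dagger r_i|^2$ be the diagonal overlap \cite{cm} of the left and right eigenvectors belonging to the eigenvalue $\lambda_i$. It is the square of the condition number of $\lambda_i$. It was proposed in \cite{jnnpz} that
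\begin{equation}\label{JNNPZ}
\frac1{N^2}\,\E\sum_i O_{ii}\,\delta^{(2)}(z-\lambda_i)\longrightarrow \frac1\pi|\Gamma(z)|^2 ,
\end{equation}
see also \cite{bnst}. The right hand side is obtained by sending $N\to\infty$ first and removing the regulator afterwards. The left hand side concerns single eigenvectors and needs the opposite order. Convergence of moments cannot justify the exchange. For example, a direct sum of many independent large Ginibre blocks has the same limiting $\mathcal G$ as a single Ginibre matrix, but much smaller overlaps.

The known microscopic results rest on exact solvability or on independent entries. The law of $O_{ii}$ was found for the Ginibre ensemble in \cite{bd,f} and for the spherical and truncated unitary ensembles in \cite{d}. Osman \cite{o} proved it for matrices with independent entries and for a class of matrices with an additive Ginibre component. Bulk universality of eigenvalues was proved for such matrices by Maltsev and Osman \cite{mo}; see \cite{z,ass} for deformed Ginibre ensembles. For more general models, the rigorous results we know of concern the eigenvalue density. They include its computation by subordination \cite{bss,zh,ej} and the convergence of the spectrum for bi-unitarily invariant matrices \cite{gkz} and for polynomials in gaussian matrices \cite{h,ckmyz}.

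Here we prove Eq.~(\ref{JNNPZ}), the limit law of $O_{ii}$ and Ginibre universality of all correlation functions for sums and products of two deterministic matrices in Haar random relative position. The matrices need only have bounded norms and convergent moments. The results hold at the \emph{regular} bulk points defined in Sec.~\ref{S2}. To our knowledge none of the three statements was known for this model.

The proof counts invariant subspaces, as in the partial Schur method \cite{eks,f,mo}. In those papers the gaussian weight factorizes in Schur variables, which the Haar measure does not do. Instead, an invariant subspace forces the equality of two small Gram matrices, one built from $A$ and one from $B$. The count then splits into a bosonic integral and an average of characteristic polynomials, which we treat by the color-flavor transformation \cite{zi,fk}. Both are governed by the same action, with opposite signs, and its saddle point equation is the addition or multiplication law. The main task is to show that this saddle dominates for general $A$ and $B$.

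In Sec.~\ref{S2} we state the results, and in Sec.~\ref{S3} we expand the action. In Sec.~\ref{S4} we derive the counting formula, and in Sec.~\ref{S5} we deduce the main theorem. Examples follow in Sec.~\ref{S6}. In Appendix~\ref{AA} we identify the saddle with the Green's function. Appendices \ref{AB}, \ref{AC} and \ref{AD} evaluate the bosonic integral, the fermionic integral and the determinant that couples them.

\section{Addition and multiplication laws as saddle point equations}\label{S2}

Throughout, $A=A_N$ and $B=B_N$ are deterministic $N\times N$ matrices with uniformly bounded norms. They converge in $*$-moments to elements $a,b$ of a von Neumann algebra with a faithful normal tracial state $\tau$, which we take to be $*$-free. For a Haar unitary $U$ and fixed complex $\alpha,\beta,\gamma$ we put
\begin{equation}
X=\alpha A+\beta\tilde B+\gamma A\tilde B,\qquad \tilde B=UBU^\dagger,\qquad x=\alpha a+\beta b+\gamma ab .
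\end{equation}
With $|y|^2=y^\dagger y$, the two Cayley-Dickson parts of the Green's function of $x$ are
\begin{equation}
G(z,w)=\partial_z\,\tau\log(|x-z|^2+|w|^2),\qquad \Gamma(z,w)=-w\,\tau\big[(|x-z|^2+|w|^2)^{-1}\big].
\end{equation}

In the hermitian case the addition law reads $G_a(z_a)=G_b(z_b)=(z_a+z_b-z)^{-1}$, and the bulk consists of the real $z$ for which it has a solution in the upper half-plane. To treat non-hermitian sums and products together, set
\begin{equation}
g(z)=\begin{pmatrix}\alpha&z\\ \gamma&-\beta\end{pmatrix},\qquad \ba=(a_1,a_2)=(1,a),\qquad \bb=(b_1,b_2)=(1,b)\,g(z).
\end{equation}
For a $2\times2$ matrix $h$ let $\ba[h]=\sum_{ij}h_{ij}a_j^\dagger a_i$, and define $\bb[h]$ likewise. The action is the following function of two positive definite $2\times2$ matrices:
\begin{equation}\label{F}
F_z(p,q)=\tau\log\ba[p]+\tau\log\bb[q]-\log\det(p+q).
\end{equation}
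It is invariant under a common rescaling of $p$ and $q$. Its critical points satisfy
\begin{equation}\label{crit}
\tau\big(\ba[p]^{-1}a_i^\dagger a_j\big)=\tau\big(\bb[q]^{-1}b_i^\dagger b_j\big)=\big[(p+q)^{-1}\big]_{ij}.
\end{equation}
Stationarity under rescaling $p$ alone is equivalent to $\det p=\det q$. For the sum we may therefore take
\[
p=\frac1{w_a}\begin{pmatrix}|z_a|^2+w_a^2&-z_a\\-\bar z_a&1\end{pmatrix},
\]
and $q$ of the same form with $(z-z_b,w_b)$ in place of $(z_a,w_a)$. Then (\ref{crit}) becomes the quaternionic equation
\begin{equation}\label{add}
\mathcal G_a(z_a,w_a)=\mathcal G_b(z_b,w_b)=(z_a+z_b-z,\;w_a+w_b)^{-1},\qquad w_a,w_b>0 .
\end{equation}
Thus a critical point is exactly a non-holomorphic solution of the addition law. For the product, (\ref{crit}) plays the role of the multiplication law.

We call $z$ \emph{regular} if $\det g(z)\neq0$ and the following hold.
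\begin{itemize}
\item[(R1)] $F_z$ has a critical point with $p,q>0$.
\item[(R2)] At least one of the triples $1,a,a^2$ and $1,b,b^2$ is linearly independent.
\item[(R3)] There is no hermitian $h\ne0$ with $\ba[h]=\bb[h]=0$.
\end{itemize}
By (\ref{crit}), neither $a$ nor $b$ is then a scalar. Condition (R3) fails only if $a$ and $b$ are both normal, with spectra on circles or lines which correspond under $\lambda\mapsto(z-\beta\lambda)/(\alpha+\gamma\lambda)$. Conditions (R2) and (R3) exclude familiar models with eigenvalues on curves, such as $P+iQ$ for two projections, or a sum of hermitian matrices.

\begin{proposition}\label{P1}
The regular points form an open set. On it $G(z,w)$ and $|\Gamma(z,w)|$ converge locally uniformly, as $w\to0$, to real analytic functions $G(z)$ and $|\Gamma(z)|$. With $e=g(z)^{-1}(1,0)^T$ and $(p,q)$ the critical point,
\begin{equation}\label{Gamma}
G(z)=\partial_zF_z(p,q),\qquad |\Gamma(z)|^2=e^\dagger(p+q)^{-1}e\;\big[(p^{-1}+q^{-1})^{-1}\big]_{22}.
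\end{equation}
On this set the Brown measure of $x$ has the density $\rho=\pi^{-1}\partial_{\bar z}G$, and $\rho>0$.
\end{proposition}

Let $\rho_k^{(N)}$ denote the density of the expected counting measure of ordered $k$-tuples of eigenvalues of $X$ with distinct indices. Existence of the densities below is part of the assertion, and uniformity is understood up to null sets.

\begin{theorem}\label{T}
Let $\mathcal Z$ be a compact set of regular points. For large $N$ the eigenvalues of $X$ in $\mathcal Z$ are almost surely simple, and the following limits hold uniformly in $z\in\mathcal Z$.

(i) For every $k$, uniformly for bounded $\zeta_1,\dots,\zeta_k$,
\begin{equation}\label{Gin}
N^{-k}\rho^{(N)}_k\Big(z+\frac{\zeta_1}{\sqrt N},\dots,z+\frac{\zeta_k}{\sqrt N}\Big)\longrightarrow
\det\Big[\rho(z)\,e^{\pi\rho(z)\left(\zeta_i\bar\zeta_j-|\zeta_i|^2/2-|\zeta_j|^2/2\right)}\Big]_{i,j=1}^k .
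\end{equation}

(ii) For every continuous function $f$ on $[0,\infty)$ of at most linear growth,
\begin{equation}\label{law}
\frac1N\,\E\sum_i f\Big(\frac{O_{ii}}N\Big)\delta^{(2)}(z-\lambda_i)\longrightarrow
\rho(z)\int_0^\infty f\Big(\frac{|\Gamma(z)|^2}{\pi\rho(z)\,y}\Big)\,y\,e^{-y}\,dy .
\end{equation}
In particular Eq.~(\ref{JNNPZ}) holds uniformly on $\mathcal Z$.
\end{theorem}

\section{Expansion around the saddle point}\label{S3}

Fix a regular $z$. Put $\ell=(0,1)$ and $L=e\ell$, so that the shift $z\to z+t$ replaces $\bb$ by $\bb(1+tL)$. Rescale $(p,q)$ so that $e^\dagger(p+q)^{-1}e=1$. Choose $\varsigma$ with $\varsigma\varsigma^\dagger=p+q$ and $\varsigma^{-1}p\varsigma^{-\dagger}$ diagonal. We pass to \emph{balanced coordinates} by the replacements
\[
a_i\to(\ba\varsigma)_i\,\ba[p]^{-1/2},\quad b_i\to(\bb\varsigma)_i\,\bb[q]^{-1/2},\quad
p\to\varsigma^{-1}p\varsigma^{-\dagger},\quad q\to\varsigma^{-1}q\varsigma^{-\dagger},\quad e\to\varsigma^{-1}e,\quad \ell\to\ell\varsigma .
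\]
The action changes by a constant, and for some $0<s\le1/2$
\begin{equation}\label{bal}
p=\mathrm{diag}(s,1-s),\quad q=1-p,\quad \ba[p]=\bb[q]=1,\quad \tau\ba[h]=\tau\bb[h]=\Tr h,\quad \|e\|=1 .
\end{equation}
Note that $pq$ is a scalar.

Write $\langle h,h'\rangle=\Tr h^\dagger h'$, and $\|h\|_p^2=\Tr hph^\dagger$ for any matrix $h$ with two columns. Define operators $\cC_a,\cC_b\ge0$ on $2\times2$ matrices by $\langle h,\cC_ah'\rangle=\tau(\ba[h]^\dagger\ba[h'])$ and its analogue for $b$. They commute with hermitian conjugation, and $\cC_ap=\cC_bq=1$. Condition (R3) says that
\begin{equation}\label{CC}
\cC_a+\cC_b>0 .
\end{equation}

We say that $h$ \emph{preserves} $\ba$ if $(\ba h)_i=a_iy$, $i=1,2$, for some operator $y$. The pair $\ba$ is an isometry for the norm $\|\cdot\|_p$, and $\ba[hp]$ is the compression of right multiplication by $h$. Hence
\begin{equation}\label{contr}
\langle hp,\cC_a(hp)\rangle\le\|h\|_p^2,\quad\text{with equality only if $h$ preserves $\ba$},
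\end{equation}
and similarly for $\bb$ and $q$. In the original coordinates, $h$ preserves $\ba$ when $a(h_{11}+h_{21}a)=h_{12}+h_{22}a$. So by (R2), \emph{one of $\ba,\bb$ is preserved by scalars only}. Moreover, $L$ \emph{preserves neither}. Indeed, $\ba L$ is a non-zero multiple of $(0,\beta+\gamma a)$ and $\bb L=(0,1)$, so preservation would force $\beta+\gamma a=0$ or $\alpha+\gamma b=0$.

Now consider the action at $(p+\dot p,q+\dot q)$ and $z+t$, with $\bar t$ replaced by an independent variable $\tilde t$. Its linear part is $t\Tr Lq+\tilde t\Tr qL^\dagger$. With $y=\dot q+tLq+\tilde tqL^\dagger$, its quadratic part is
\begin{equation}\label{Q}
Q=\tfrac12\Tr\big[(\dot p+\dot q)^2-\dot p\,\cC_a\dot p-y\,\cC_by\big]+\Tr\dot q\,(tL+\tilde tL^\dagger)+t\tilde t\,\|L\|_q^2 .
\end{equation}
The scaling direction $(\dot p,\dot q,t,\tilde t)=(p,q,0,0)$ lies in the kernel of $Q$.

Let $t=\tilde t=0$ and let $\dot p,\dot q$ be hermitian with sum $H$. By (\ref{CC}), $Q$ is a strictly concave function of the splitting of $H$. For the splitting $\dot p=\frac12\{H,p\}$, $\dot q=\frac12\{H,q\}$, inequality (\ref{contr}) gives $Q>0$ unless $H$ is a scalar. Therefore
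\begin{equation}\label{minmax}
\max_{\dot p+\dot q=H}Q\ \text{ is positive definite on traceless hermitian }H ,
\end{equation}
and $Q$ is non-degenerate on $\Tr(\dot p+\dot q)=0$. For general $t,\tilde t$ we write its stationary value in $(\dot p,\dot q)$ as
\begin{equation}\label{stat}
\kappa t^2+\bar\kappa\tilde t^{\,2}+\sigma t\tilde t .
\end{equation}
By the implicit function theorem the critical point continues analytically in $z$, and $\sigma=\partial_z\partial_{\bar z}$ of the critical value. Appendix~\ref{AA} will thus give $\sigma=\pi\rho(z)$.

For a form $\mathcal H$ and a linear map $\mathcal L$ we use the bordered determinant
\[
\det(\mathcal H|\mathcal L)=\det\begin{pmatrix}\mathcal H&\mathcal L^\dagger\\-\mathcal L&0\end{pmatrix}.
\]
If $\mathcal L$ is onto, it equals $\det(\mathcal L\mathcal L^\dagger)\det(\mathcal H|_{\ker\mathcal L})$. Let $\cD>0$ be the modulus of the determinant of the Hessian of $Q$ in $(\dot p,\dot q)$, bordered by $\frac12\Tr(\dot p+\dot q)$.

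\begin{lemma}\label{L3}
We have $\sigma>0$. For $2\times2$ matrices $\phi,\psi$ and $\chi\in\mathbb C$ let
\begin{align*}
\mathcal N&=\langle\phi,\phi\rangle-\|\cC_a^{1/2}\phi\|_p^2+\langle\psi,\psi\rangle-\|\cC_b^{1/2}\psi\|_q^2,\\
\mathcal L&=\big(\cC_a^{1/2}\phi+\chi L-\cC_b^{1/2}\psi,\ e^\dagger(\cC_b^{1/2}\psi)e\big).
\end{align*}
Then $\det(\mathcal N|\mathcal L)=\cD\sigma$. If the variable $\chi$ is omitted, the determinant is $\cD$.
\end{lemma}

\begin{proof}
By (\ref{contr}), $h\mapsto\cC_a^{1/2}(hp)$ is a contraction from $\|\cdot\|_p$ to the Hilbert-Schmidt norm. Its adjoint is $\phi\mapsto\cC_a^{1/2}\phi$. So $\mathcal N\ge0$, and $\mathcal N=0$ implies that $\cC_a^{1/2}\phi$ preserves $\ba$ and $\cC_b^{1/2}\psi$ preserves $\bb$.

With three further complex matrices $\vartheta,\dot p,\dot q$, consider the hermitian form
\[
\mathbb H=\langle\phi,\phi\rangle+\langle\psi,\psi\rangle-\|\vartheta\|_p^2-\|\vartheta+\chi L\|_q^2
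+2\RE\langle\dot p,\vartheta-\cC_a^{1/2}\phi\rangle+2\RE\langle\dot q+\chi Lq,\vartheta+\chi L-\cC_b^{1/2}\psi\rangle .
\]
If $\dot p$ and $\dot q+\chi Lq$ are treated as Lagrange multipliers, $\mathbb H$ reduces to $\mathcal N$ bordered by the first component of $\mathcal L$. If instead we eliminate $\phi,\psi,\vartheta$, whose block has determinant of modulus one, we get
\[
\langle\dot p+\dot q,\dot p+\dot q\rangle-\langle\dot p,\cC_a\dot p\rangle-\langle\dot q+\chi Lq,\cC_b(\dot q+\chi Lq)\rangle+2\RE\langle\dot q,\chi L\rangle+\|\chi L\|_q^2 .
\]
This is the Hessian of $Q$ evaluated on $(\dot p,\dot q,\chi,0)$ and $(\dot p^\dagger,\dot q^\dagger,0,\bar\chi)$. Its stationary value in $(\dot p,\dot q)$ is $\sigma|\chi|^2$.

The form $\mathbb H$ has the null vector $\chi=0$, $\vartheta=1$, $\dot p=p$, $\dot q=q$, $\phi=\cC_a^{1/2}p$, $\psi=\cC_b^{1/2}q$. Its determinant with a scalar border therefore depends only on the modulus of the border at this vector. Both $e^\dagger(\cC_b^{1/2}\psi)e$ and $\frac12\Tr(\dot p+\dot q)$ equal one there. This gives the two determinants.

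Finally, $\sigma$ is the value of $\mathcal N$ at some point with $\cC_b^{1/2}\psi-\cC_a^{1/2}\phi=L$. If $\sigma=0$, one of these two matrices is a scalar, and $L$ preserves $\ba$ or $\bb$. This was excluded above.
\end{proof}

We return to finite $N$. To prove uniform statements it suffices to take any sequence $z_N\to z$, and we pass to subsequences freely. The action built from $A,B,z_N$ and $\frac1N\Tr$ converges to $F_z$ with all derivatives. It thus has a critical point tending to $(p,q)$. We use the balanced coordinates of this exact critical point, so that (\ref{bal}) holds for the finite pairs $\bA,\bB$. The dependence of $p,q,L$ on $N$ is suppressed.

For an $N\times k$ matrix $W$ let $\bA W=(A_1W,A_2W)$. For a matrix $h$ on $\mathbb C^2\otimes\mathbb C^k$ let $\bA[h]$ be the operator of the form $W\mapsto\Tr(\bA W)h(\bA W)^\dagger$. For $k\times k$ matrices $t,\tilde t$ put
\begin{equation}\label{Fk}
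F_k(p',q';t,\tilde t)=\tfrac1N\log\det\bA[p']+\tfrac1N\log\det\bB\big[(1+L\otimes t)\,q'\,(1+L^\dagger\otimes\tilde t)\big]-\log\det(p'+q').
\end{equation}
We identify $p$ with $p\otimes1$ and $\sg\in GL_k$ with $1\otimes\sg$. Then
\begin{equation}\label{gauge}
F_k(\sg p'\sg',\,\sg q'\sg';\,\sg t\sg^{-1},\,\sg'^{-1}\tilde t\sg')=F_k(p',q';t,\tilde t).
\end{equation}
Near $(p,q;0,0)$ the third derivatives of $F_k$ are bounded uniformly in $N$. The constant term is zero, and the linear term is $G_N\Tr t+\bar G_N\Tr\tilde t$ with $G_N=\Tr Lq$. The quadratic term is (\ref{Q}) with every product of two scalar variables replaced by the trace of the product of the corresponding $k\times k$ blocks. In a hermitian orthonormal basis of $k\times k$ matrices it is therefore a \emph{sum of $k^2$ copies of $Q$}, up to $o(1)$ in the coefficients.

\section{Counting invariant subspaces}\label{S4}

Below, $c_{N,k}$ denotes positive numbers depending only on $N$ and $k$, whose value may change. Constants $c,C>0$ are independent of $N$. A delta function of a smooth map denotes the coarea measure on the regular part of its zero set.

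Call $(A,B)$ \emph{generic} if, for almost every $U$, the spectrum of $X$ is simple and $(V,\tilde BV)$ has rank $2k$ for every basis $V$ of an invariant subspace of dimension $k\le N/2$. Almost every pair is generic. Indeed, for almost every $\tilde B$ the map $A\mapsto X$ is an affine bijection and $\tilde B$ has a cyclic vector $v$. The rank condition holds for $V=(v,\tilde B^2v,\dots)$ and hence for almost every subspace. By unitary invariance of Lebesgue measure, the invariant subspaces of almost every $X$ avoid a given null set. We assume genericity until the end of Sec.~\ref{S5}.

Let $V,\Xi$ be $N\times k$ matrices and let $T=z_N+t$ be a $k\times k$ matrix with eigenvalues $\lambda_1,\dots,\lambda_k$ near $z_N$. With $V'=U^\dagger V$, the equation $XV-VT=\Xi$ is the result of eliminating $W$ from
\begin{equation}\label{frames}
\Psi_A=U\Psi_B,\qquad \Psi_A=\bA W-\ell\otimes\Xi,\qquad \Psi_B=(\bB V')(1+L\otimes t),
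\end{equation}
written for the moment in the original coordinates. Let $\hat V$ be the Gram-Schmidt orthonormalization of $V$, and set
\begin{equation}
J=\prod_{i=1}^k\det\begin{pmatrix}X-\lambda_i&Y\\ \hat V^\dagger&0\end{pmatrix}.
\end{equation}
We write $J_0$ when $Y=\hat V$, and $J_1$ when the last column of $Y=\hat V$ is replaced by a given vector $\xi$. Up to a phase, the $i$-th factor is the determinant of the linear map
\begin{equation}\label{map}
(\phi,\psi,\chi)\mapsto\Big(\bA\phi+Y\chi\,\ell-U(\bB\psi)\big(1+(\lambda_i-z_N)L\big),\ \ \hat V^\dagger U(\bB\psi)e\Big)
\end{equation}
on $\mathbb C^N\oplus\mathbb C^N\oplus\mathbb C^k$. Passing to balanced coordinates in (\ref{frames}) and (\ref{map}) multiplies $\delta(\Psi_A-U\Psi_B)\,dW\,dV'$ and $|J|^2$ by reciprocal constants. We do this from now on. The original $V$ is then $U(\bB V')(e\otimes1)$.

A change of basis $\sg\in GL_k$ acts on the Gram matrices $M_A=\Psi_A^\dagger\Psi_A$ and $M_B=\Psi_B^\dagger\Psi_B$ by $M\to\sg^\dagger M\sg$. To fix this freedom, let $\Omega$ be the bounded set of positive definite matrices on $\mathbb C^2\otimes\mathbb C^k$ whose partial trace over $\mathbb C^2$ equals $2$. Put
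\begin{equation}
m(M)=\int_\Omega d\omega\,(\det\omega)^{N-4k}e^{-N\Tr\omega M},\qquad \mathsf w(M)=c_{N,k}(\det M)^{N-2k}\,m(M).
\end{equation}
Let $d\sg$ be $|\det\sg|^{-2k}$ times Lebesgue measure. The map $(\sg,\omega)\mapsto\sg\omega\sg^\dagger$ carries $d\sg\,(\det\omega)^{-2k}d\omega$ on $GL_k\times\Omega$ to a multiple of the invariant measure on the positive cone. By the Wishart integral we can thus choose the constant so that
\begin{equation}\label{norm}
\int\mathsf w(\sg^\dagger M\sg)\,d\sg=1\qquad\text{for all }M>0 .
\end{equation}

For a symmetric function $\varphi$ of $k$ eigenvalues we now have
\begin{equation}\label{count}
\sum_{i_1<\dots<i_k}\varphi(\lambda_{i_1},\dots,\lambda_{i_k})=\int\varphi(T)\,\mathsf w(M_B)\,|J_0|^2\,\delta(\Psi_A-U\Psi_B)\,dW\,dV'\,dT ,\qquad \Xi=0.
\end{equation}
To see this in the original coordinates, make $X$ block upper triangular, with lower block $X'$, and split $V$ into blocks $\sg$ and $y$. After integrating over $W$, the integral over $y$ gives $\prod_i|\det(X'-\lambda_i)|^{-2}=|J_0|^{-2}$. The integral over $T$ gives $|\det\sg|^{-2k}$, and (\ref{norm}) remains.

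Next we average over $U$. The polar decomposition of an $N\times2k$ matrix has Jacobian $c_{N,k}(\det M)^{N-2k}$, so
\begin{equation}\label{polar}
\E\big[\delta(\Psi_A-U\Psi_B)|J|^2\big]=c_{N,k}(\det M_B)^{2k-N}\,\delta(M_A-M_B)\;\E_\Psi|J|^2 .
\end{equation}
Here $\E_\Psi$ is the uniform average over unitaries with $U\Psi_B=\Psi_A$; we set it to zero if $M_B$ is singular. Define
\begin{equation}
d\mathfrak m=m(M_B)\,\delta(M_A-M_B)\,dW\,dV',\qquad \cK_j(T,\Xi)=c_{N,k}\int\E_\Psi|J_j|^2\,d\mathfrak m .
\end{equation}
The mean of (\ref{count}) is then $\int\varphi(T)\cK_0(T,0)\,dT$.

One point here needs care. For fixed $(T,\Xi)$ we define $\delta(M_A-M_B)\,dW\,dV'$ as the vague limit of mollified delta functions. Appendix~\ref{AB} shows that this limit exists, with locally uniform bounds. Where $\E_\Psi|J_0|^2>0$, the map $\Psi_A-U\Psi_B$ is a submersion in $(W,V',T)$ for some $U$, and hence so is $M_A-M_B$. There the vague limit, integrated over $T$, agrees with the coarea measure. Elsewhere the integrand vanishes.

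From now on let $t=\zeta/\sqrt N$, where the eigenvalues $\zeta_1,\dots,\zeta_k$ of $\zeta$ are bounded. Let $\Xi=\xi\epsilon/\sqrt N$, with a bounded vector $\xi\in\mathbb C^N$ and a bounded row $\epsilon\in\mathbb C^k$. Put
\begin{equation}
\Phi_N=2\RE\big(\sqrt N\,G_N\Tr\zeta+\kappa\Tr\zeta^2\big),\qquad d(\xi)=\min_\phi\|\bA\phi-\xi\ell\|_p^2=\xi^\dagger D_N\xi .
\end{equation}
The matrices $D_N$ are bounded. By (\ref{bal}) and (\ref{Gamma}),
\begin{equation}\label{trD}
\tfrac1N\Tr D_N=\ell(p-p^2)\ell^\dagger\longrightarrow|\Gamma(z)|^2 .
\end{equation}

\begin{lemma}\label{LB}
Uniformly for bounded $\zeta$, the total mass of $\mathfrak m$ is
\begin{equation}\label{mass}
|\mathfrak m|=c_{N,k}\,\cD^{-k^2/2}e^{-\Phi_N}\big[e^{-\sigma\Tr\zeta\zeta^\dagger-d(\xi)\|\epsilon\|^2}+o(1)\big].
\end{equation}
Under $\mathfrak m/|\mathfrak m|$, for any bounded sequence of deterministic matrices $K$, the columns of $W$ satisfy
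\begin{equation}\label{lln}
W_i^\dagger KW_j-\delta_{ij}\tfrac1N\Tr K\longrightarrow0
\end{equation}
in probability, and so do those of $V'$. If only the eigenvalues of $\zeta$ are bounded, (\ref{mass}) holds as an upper bound with the bracket replaced by $Ce^{-c\|\zeta\|^2}+C(2+\|t\|)^{-cN}$.
\end{lemma}

With $\zeta_d=\mathrm{diag}(\zeta_i)$ we also need the Harish-Chandra-Itzykson-Zuber integral \cite{iz}
\begin{equation}\label{HC}
I(\zeta)=\int_{U(k)}e^{\sigma\Tr u\zeta_du^\dagger\zeta_d^\dagger}\,du=\prod_{j<k}j!\ \frac{\det\big[e^{\sigma\zeta_i\bar\zeta_j}\big]}{\prod_{i<j}\sigma|\zeta_i-\zeta_j|^2}.
\end{equation}

\begin{lemma}\label{LF}
Uniformly over $\zeta$ with bounded eigenvalues and over all frames with $M_A=M_B>0$,
\begin{equation}\label{ferm}
\E_\Psi|J_j|^2=c_{N,k}\,c_k(s)\,\cD^{-k^2/2}e^{\Phi_N}\big[\Theta_j^k\,I(\zeta)+o(1)\big],\qquad 0\le\Theta_j\le C .
\end{equation}
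Here $c_k(s)>0$ depends only on $k$ and the limiting value of $s$. If $\zeta$ is bounded, then $\Theta_j-\cD^k\sigma^{k-j}d(\xi)^j\to0$ in probability under $\mathfrak m/|\mathfrak m|$, for $j=0,1$.
\end{lemma}

The two lemmas are proved in Appendices \ref{AB}--\ref{AD}. In their product both $\Phi_N$ and $\cD$ cancel. For bounded $\zeta$ we get
\begin{equation}\label{master}
\cK_j=\Lambda_N(k,s)\Big(\frac N\pi\Big)^{k^2}\Big[\sigma^{k(k-j)}d(\xi)^{jk}\,e^{-\sigma\Tr\zeta\zeta^\dagger-d(\xi)\|\epsilon\|^2}I(\zeta)+o(1)\Big],
\end{equation}
where the number $\Lambda_N(k,s)$ depends on the model only through $s$.

\section{Eigenvalues and eigenvector overlaps}\label{S5}

We now prove Theorem~\ref{T}.

\subsection{Correlation functions}

The function $\cK_0(T,0)$ is invariant under unitary conjugation of $T$. The Schur decomposition gives
\[
\rho_k^{(N)}(\lambda_1,\dots,\lambda_k)=\frac{\pi^{k(k-1)/2}}{\prod_{j<k}j!}\prod_{i<j}|\lambda_i-\lambda_j|^2\int\cK_0\big(\mathrm{diag}(\lambda_i)+n,\,0\big)\,dn ,
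\]
where $n$ runs over strictly upper triangular matrices. The last assertion of Lemma~\ref{LB} and the bound in Lemma~\ref{LF} control the tails in $n$. So we may insert (\ref{master}) and (\ref{HC}). Since $\sigma=\pi\rho(z)$, this yields (\ref{Gin}) up to the overall factor $\Lambda_N(k,s)$.

To find this factor we use a model whose answer is known. Let $X=A+\tilde B$, where $A,B$ are independent Ginibre matrices with entries of variance $1/(2N)$. Almost surely they satisfy our assumptions and are generic. Their R transform is $(z,w)\mapsto(0,w/2)$. For $|z|<1$, Eq.~(\ref{add}) is therefore solved by
\[
z_a=z_b=z,\qquad w_a=w_b=\tfrac12\sqrt{1-|z|^2}.
\]
These points are regular, with $\sigma=1$ and $s(1-s)=\det p/\det(p+q)=(1-|z|^2)/4$. Thus every $s\in(0,1/2]$ occurs.

Let $S_N$ be the sum of a non-zero, non-negative, compactly supported continuous function over rescaled $k$-tuples of eigenvalues. Let $S>0$ be the integral of this function against the right hand side of (\ref{Gin}). We have shown that $\E[S_N|A,B]/\Lambda_N\to S$ almost surely. But $X$ is itself a Ginibre matrix, so $\E S_N\to S$ and $\sup_N\E S_N^2<\infty$ by \cite{g}. Uniform integrability gives
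\begin{equation}
\Lambda_N(k,s)\longrightarrow1 .
\end{equation}
This proves (i) for generic pairs.

\subsection{The law of the overlap}

Let $\lambda$ be a simple eigenvalue with unit right eigenvector $r$ and spectral idempotent $P$. Write $P\xi=\chi r$, and let $r'\perp r$ solve $(X-\lambda)r'=\xi-\chi r$. We find the law of $\chi$ from the case $k=2$, with
\begin{equation}
T=\begin{pmatrix}\lambda&\nu\\0&\lambda\end{pmatrix},\qquad \Xi=(0,\varepsilon\xi).
\end{equation}
The solutions $V=(v_1,v_2)$ of $XV-VT=\Xi$ with $v_1\neq0$ are
\[
v_1=\sg_{11}r,\qquad v_2=\sg_{12}r+\varepsilon r',\qquad \nu=-\varepsilon\chi/\sg_{11}.
\]
For $\varepsilon\ne0$ they form an orbit of the upper triangular group, with $\sg_{22}=\varepsilon$. Let $X'$ be the compression of $X$ to $r^\perp$. As in (\ref{count}),
\[
\delta(XV-VT-\Xi)\,dV\,d^2\lambda\,d^2\nu\,d^2\varepsilon=|\det(X'-\lambda)|^{-4}|\sg_{11}|^{-4}\,d^2\sg_{11}\,d^2\sg_{12}\,d^2\varepsilon .
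\]
On right $U(2)$-invariant functions, $d\sg$ equals $\pi|\sg_{11}|^{-4}|\varepsilon|^{-2}d^2\sg_{11}d^2\sg_{12}d^2\varepsilon$. A column operation gives
\[
|\varepsilon|^4|J_1|^2=\mathsf h^2|\det(X'-\lambda)|^4,\qquad \mathsf h=\det(V^\dagger V)/\|v_1\|^2 .
\]
This identity holds at every solution with $V$ of rank two, so $J_1\ne0$ and $\varepsilon\neq0$ imply that $\lambda$ is simple. By (\ref{norm}), for $\varphi,f\ge0$,
\[
\sum_i\varphi(\lambda_i)f(\|P_i\xi\|^2)\ge\pi\int\varphi(\lambda)\,f\Big(\frac{|\nu|^2\|v_1\|^2}{|\varepsilon|^2}\Big)\frac{|\varepsilon|^2}{\mathsf h^2}\,\mathsf w\,|J_1|^2\,\delta(XV-VT-\Xi)\,dV\,d^2\lambda\,d^2\nu\,d^2\varepsilon .
\]
We have an inequality only because orbits with singular $M_B$ are dropped.

Average over $U$ by (\ref{polar}), and rescale $\lambda-z_N$, $\nu$ and $\varepsilon$ by $\sqrt N$. By (\ref{lln}), $V^\dagger V\to1$ in probability. Let $f$ be bounded and continuous, and suppose that $d(\xi)\to|\Gamma|^2$. By (\ref{master}) and Fatou's lemma, the density of $N^{-1}\E\sum_if(\|P_i\xi\|^2)\delta_{\lambda_i}$ is asymptotically at least
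\begin{equation}\label{lower}
\frac{\sigma^2|\Gamma|^4}{\pi^3}\int f\Big(\frac{|\nu|^2}{|\varepsilon|^2}\Big)|\varepsilon|^2e^{-\sigma|\nu|^2-|\Gamma|^2|\varepsilon|^2}d^2\nu\,d^2\varepsilon
=\rho(z)\,\E f\Big(\frac{|\Gamma|^2\mathcal X_1}{\sigma\mathcal X_2}\Big).
\end{equation}
Here $\mathcal X_1,\mathcal X_2$ are independent, with densities $e^{-y}$ and $ye^{-y}$. For $f=1$ this bound equals the limit already found in (i). Applying it to $f$ and to $\sup f-f$, we see that (\ref{lower}) is the limit for every such $f$.

Now take $\xi$ to be an independent complex gaussian vector with covariance $1/N$. Then $\|\xi\|\to1$ and, by (\ref{trD}), $d(\xi)\to|\Gamma|^2$ in probability. Given $X$, the variable $\|P_i\xi\|^2$ is distributed as $\mathcal X_1O_{ii}/N$. Taking exponentials in (\ref{lower}) therefore proves (\ref{law}) for the functions $y\mapsto(1+uy)^{-1}$, $u\ge0$. Their span is dense in $C[0,\infty]$, so (\ref{law}) holds for all $f\in C[0,\infty]$.

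\subsection{The mean overlap and non-generic pairs}

For $k=1$ we have $J_1=\chi J_0$. Hence the density of $\E\sum_i\|P_i\xi\|^2\delta_{\lambda_i}$ is at most $\cK_1=N(d(\xi)+o(1))/\pi$, uniformly in unit vectors $\xi$. Summing over an orthonormal basis and using (\ref{trD}), we get
\begin{equation}\label{upper}
\frac1{N^2}\,\E\sum_iO_{ii}\,\delta^{(2)}(z-\lambda_i)\le\frac1\pi|\Gamma(z)|^2+o(1).
\end{equation}

These estimates hold along every generic sequence converging to $(a,b)$. Each of them bounds the integral against a continuous compactly supported test function $\varphi\ge0$, with error $o(1)\|\varphi\|_1$. For fixed $N$, the integrals in (i) are continuous in $(A,B)$. A violation along an arbitrary sequence would therefore persist for generic pairs within distance $1/N$ of it. So (i) holds in general.

Absolute continuity for $k=2$ then shows that the eigenvalues near $\mathcal Z$ are almost surely simple. The integrals in (\ref{law}) with $f\in C[0,\infty]$ are thus continuous at $(A,B)$, and those in (\ref{upper}) are lower semicontinuous. Both statements extend in the same way.

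Finally, the right hand side of (\ref{upper}) is the first moment of the limit (\ref{law}). This gives uniform integrability of $O_{ii}/N$, and hence (ii) for functions of linear growth. \hfill$\square$

\section{Applications}\label{S6}

\subsection{Independent invariant ensembles}

Let $A,B$ be independent random matrices, with $B$ invariant under unitary conjugation. Suppose that almost surely their norms stay bounded and their $*$-moments converge to deterministic limits. Writing $B$ in law as $UBU^\dagger$, we may apply Theorem~\ref{T} conditionally on $(A,B)$. The Ginibre process is determined by its correlation functions, so at each regular point the rescaled eigenvalue process converges to it in law.

This applies to the three products computed in \cite{bs}: two shifted Ginibre matrices, two shifted non-hermitian elliptic matrices, and a shifted GUE matrix times a shifted Ginibre matrix. In each case one factor is non-normal and satisfies no quadratic equation. So (R2) and (R3) are automatic, and the result holds at every $z\ne0$ where (\ref{crit}) has a solution.

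\subsection{Products of symmetric factors}

Let $X=AUBU^\dagger$, and suppose that $a$ and $b$ have the same $*$-moments as $-a$ and $-b$. For $0<u<1$ suppose that $w_a,w_b>0$ solve
\[
\tau\frac{w_a^2}{|a|^2+w_a^2}=\tau\frac{w_b^2}{|b|^2+w_b^2}=u,\qquad\text{and let}\quad |z|=w_aw_b\frac{1-u}u .
\]
Substitution shows that $p=\mathrm{diag}(w_a,1/w_a)$ and $q=\mathrm{diag}(|z|/w_b,w_b/|z|)$ solve (\ref{crit}). Equation (\ref{Gamma}) gives
\begin{equation}
G(z)=\frac uz,\qquad |\Gamma(z)|^2=\frac{u(1-u)}{|z|^2}.
\end{equation}
This is the expression obtained in \cite{bnst} for bi-unitarily invariant matrices. Under (R2) and (R3), it gives the limiting mean overlap for the present products, which need not have that invariance.

For two standardized GUE matrices one finds $u=|z|$, and (R3) holds off the real axis. At non-real points of the open unit disk the local statistics are thus those of the Ginibre ensemble with $\rho=1/(2\pi|z|)$. The overlap $O_{ii}/N$ has the limit law of $2(1-|z|)/\mathcal X_2$.

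\section{Conclusions}

At regular points, the quaternionic Green's function of a free sum or product determines the local eigenvalue statistics and the law of the condition numbers. Its first part fixes the scale of the Ginibre process. Its second part fixes the scale of the overlaps, in the way predicted in \cite{jnnpz}.

We have treated the unitary symmetry class in the bulk, without rates of convergence. Spectral edges and atoms are not covered. Neither are the curves on which (R3) fails, such as the real axis for a product of hermitian matrices.

\appendix

\section{}\label{AA}

In this Appendix we prove Proposition~\ref{P1}. Openness, analytic continuation of the critical point and $\sigma>0$ were shown in Sec.~\ref{S3}. It remains to prove (\ref{Gamma}) with locally uniform convergence, since the Brown measure is the distributional limit of $\pi^{-1}\partial_{\bar z}G(z,w)$. We use a version of Haagerup's resolvent argument \cite{ha}.

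Work in the original coordinates. Let $\mathsf b=\bb^T$ and $\mathsf n=(a,-1)$, so that $\mathsf n\mathsf b=x-z$, $e^T\mathsf b=1$ and $\partial_z\mathsf b=\ell^T$. Here we write $p,q$ for their transposes, so that $\bb[q]=\mathsf b^\dagger q\mathsf b$. Put
\[
D_a=\eta_1+\mathsf np^{-1}\mathsf n^\dagger,\qquad D_b=\eta_2+\mathsf b^\dagger q\mathsf b,\qquad
F^\eta=\log\det p+\tau\log D_a+\tau\log D_b-\log\det(p+q).
\]
Completing the square shows that $F^0=F_z$, because $y^\dagger y$ and $yy^\dagger$ have the same distribution.

For small $\eta$, the implicit function theorem gives a critical point of $F^\eta$ transverse to the scaling direction. The function $F^\eta$ is invariant under $(p,q,\eta_1,\eta_2)\to(up,uq,\eta_1/u,u\eta_2)$. So this point is fully critical when
\[
\eta_1\tau(D_a^{-1})=\eta_2\tau(D_b^{-1}).
\]
Set $\eta_1=u|w|$ and $\eta_2=|w|/u$. A second use of the implicit function theorem solves this equation for $u>0$ when $w$ is small.

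Let $\mathsf E=\mathrm{id}\otimes\tau$ and $H=\mathsf n^\dagger\mathsf n/\eta_1$, and put $\Pi_a=(p+H)^{-1}$ and $\Pi_b=\mathsf bD_b^{-1}\mathsf b^\dagger$. We have $p-p\Pi_ap=\mathsf n^\dagger D_a^{-1}\mathsf n$, and the critical equations are $\mathsf E\Pi_a=\mathsf E\Pi_b=(p+q)^{-1}$. Hence $\tau(D_b^{-1})$ and $\tau(D_a^{-1})$ are the two factors in (\ref{Gamma}).

Change basis so that $p+q=1$. The operators $K_a=\Pi_a-1$ and $K_b=\Pi_b-1$ are centered and free over the $2\times2$ matrices. Since $a$ is not a scalar, $\mathsf E\,\Pi_aH\Pi_a>0$. Together with $\Pi_bq\Pi_b\le\Pi_b$ this gives
\[
\mathsf E\,K_apK_a\le\theta q,\qquad \mathsf E\,K_bqK_b\le p
\]
for some $\theta<1$. By freeness, $\mathsf E\,(K_aK_b)^nq(K_bK_a)^n\le\theta^nq$. Therefore $\Sigma=\sum_{n\ge0}(K_aK_b)^n$ converges in $L^2$.

Let $D=\eta_2+\mathsf b^\dagger H\mathsf b=(|w|^2+|x-z|^2)/\eta_1$ and $\Pi=\mathsf bD^{-1}\mathsf b^\dagger$. From $D=D_b+\mathsf b^\dagger(\Pi_a^{-1}-1)\mathsf b$ we get
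\[
DD_b^{-1}\mathsf b^\dagger=\mathsf b^\dagger\Pi_a^{-1}(1-K_aK_b),\qquad\text{hence}\quad \Pi=\Pi_b\Sigma\Pi_a .
\]
Alternating products of $K_a,K_b$ have mean zero, so $\mathsf E\,\Pi_b\Sigma\Pi_a=\mathsf E\,\Pi_b\Sigma=1$. In any basis this says that $\mathsf E\Pi=\mathsf E\Pi_b$ and $\mathsf E\,\Pi H=\mathsf E\,\Pi_bq$.

The first identity gives $\tau(D^{-1})=\tau(D_b^{-1})$, and so $|\Gamma(z,w)|^2=\tau(D_a^{-1})\tau(D_b^{-1})$. The second gives $G(z,w)=e^T(\mathsf E\,\Pi H)\ell^T=\partial_zF^\eta$. Letting $w\to0$ completes the proof.

\section{}\label{AB}

Here we prove Lemma~\ref{LB}. Write $g_t=1+L\otimes t$. Recall that the spectral radius of $t$ is $O(N^{-1/2})$. By the Schur form and a diagonal scaling, for any fixed $\delta>0$ and large $N$,
\begin{equation}\label{small}
\|\sg^{-1}t\sg\|\le\delta\quad\text{for some $\sg$ with}\quad\|\sg\|\,\|\sg^{-1}\|\le C_\delta(1+\|t\|)^{k-1}.
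\end{equation}

\emph{Gaussian representation.} Split $\omega\in\Omega$ as $p'+q'$, with $p',q'\ge0$ and $F_k(p',q';t,t^\dagger)$ finite. Fourier transformation of the delta function gives
\begin{equation}\label{four}
(\det\omega)^N\!\int e^{-N\Tr\omega M_B}\delta(M_A-M_B)\,dW\,dV'=c_{N,k}\int dh\;e^{-NF_k(p'+ih,\,q'-ih;\,t,t^\dagger)-S(p'+ih)},
\end{equation}
where $h$ is hermitian. The source term $S(p'')$ is the stationary value in $W$ of $N\Tr\Psi_Ap''\Psi_A^\dagger$. It has non-negative real part, it is equicontinuous near $p$, and $S(p)=d(\xi)\|\epsilon\|^2$.

For small $\|t\|$, the operator $\bA[h]\oplus\bB[g_thg_t^\dagger]$ has norm at most $C\|h\|$. By (\ref{CC}), its normalized Hilbert-Schmidt norm is at least $c\|h\|$. So it has $cN$ singular values exceeding $c\|h\|$. By (\ref{small}) the same holds for general $t$, with the loss of a power of $1+\|t\|$. Since $p',q'\le\omega\le C$, we obtain
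\begin{equation}\label{hb}
\big|e^{-NF_k(p'+ih,\,q'-ih;\,t,t^\dagger)}\big|\le e^{-NF_k(p',q';t,t^\dagger)}\big(1+c(1+\|t\|)^{-C}\|h\|^2\big)^{-cN}.
\end{equation}
A linear phase in $(W,V')$ does not spoil this bound on the gaussian integral. L\'evy's continuity theorem therefore shows that the mollified measures, weighted by this gaussian, converge weakly. This gives the vague limit used in Sec.~\ref{S4} and justifies (\ref{four}). Choosing the best splitting, we get
\begin{equation}\label{mb}
|\mathfrak m|\le c_{N,k}\,CN^{-2k^2}(1+\|t\|)^C\int_\Omega\frac{e^{-N\cE_t(\omega)}\,d\omega}{(\det\omega)^{4k}},\qquad
\cE_t(\omega)=\max_{\substack{p'+q'=\omega\\p',q'\ge0}}F_k(p',q';t,t^\dagger),
\end{equation}
with the constant $c_{N,k}$ of (\ref{four}).

\emph{Convexity.} We claim that $\cE_t$ is convex along the geodesics
\[
\omega_0^{1/2}\big(\omega_0^{-1/2}\omega_1\omega_0^{-1/2}\big)^\theta\omega_0^{1/2}
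\]
of the positive cone. Convexity of this kind is familiar from the Brascamp-Lieb problem \cite{svy}. We use three properties of the midpoint, the geometric mean $\#$ \cite{an}:
\begin{itemize}
\item it is monotone in both arguments;
\item $\Phi(S_0\#S_1)\le\Phi(S_0)\#\Phi(S_1)$ for positive linear maps $\Phi$;
\item the block matrix with diagonal $S_0,S_1$ and off-diagonal entries $\pm S_0\#S_1$ is positive.
\end{itemize}

Let $(p_j,q_j)$ be optimal for $\omega_j$, $j=0,1$, and put $S_j=\bA[p_j]^{-1}$ and $S_j'=\bB[g_tq_jg_t^\dagger]^{-1}$. Define positive maps by
\[
\Tr h\,\Phi_A(S)=\tfrac1N\Tr\bA[h]S,\qquad \Tr h\,\Phi_B(S)=\tfrac1N\Tr\bB[g_thg_t^\dagger]S .
\]
The Kuhn-Tucker conditions give matrices $M_j$ with $\Phi_A(S_j)\le M_j$, $\Phi_B(S'_j)\le M_j$ and $\Tr p_jM_j=\Tr q_jM_j=k$. For any splitting $p'+q'=\omega_0\#\omega_1$, the inequality $\log y\le y-1$ now yields
\[
\tfrac1N\log\det\big(\bA[p']\,(S_0\#S_1)\big)+\tfrac1N\log\det\big(\bB[g_tq'g_t^\dagger]\,(S_0'\#S_1')\big)\le\Tr(\omega_0\#\omega_1)(M_0\#M_1)-2k\le0 .
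\]
The last step takes the trace of the product of two of the positive block matrices above, with opposite signs. Since $\log\det$ is affine along geodesics, this is midpoint convexity.

By monotonicity and homogeneity, $\cE_t$ is continuous in the metric $\mathrm{dist}(\omega,\omega')=\|\log\omega^{-1/2}\omega'\omega^{-1/2}\|$, for which the curves above are length minimizing. The claim follows.

\emph{Local bound.} Any $\omega>0$ can be written as $\sg\omega'\sg^\dagger$ with $\omega'\in\Omega$. Put
\[
r(\omega,t)=\|\omega'-1\|+\|\sg^{-1}t\sg\| .
\]
This function is continuous and, like $\cE_t(\omega)$, invariant under changes of basis.

For $\omega=1+H\in\Omega$ with $H,t$ small, choose the splitting, linear in $(H,t,t^\dagger)$, that maximizes the quadratic part of $F_k$. By (\ref{minmax}) the resulting form is positive definite in $H$. By (\ref{stat}) its minimum over $H$ is $2\RE\kappa\Tr t^2+\sigma\Tr tt^\dagger$. As $\sigma>0$, there is a fixed $\delta>0$ such that
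\begin{equation}\label{loc}
\cE_t(\omega)\ge\Phi_N/N+c_0\,r(\omega,t)^2\qquad\text{if }r(\omega,t)\le\delta .
\end{equation}

\emph{Global bound.} Let $\mathcal S_t=\{\sg\sg^\dagger:\|\sg^{-1}t\sg\|\le\delta_1\}$. This set is closed, and non-empty by (\ref{small}). Using $\log y\le y-1$ and (\ref{bal}), we have $\cE_t\le C\delta_1$ on it. Fix $\delta_1<\delta$ so that $C\delta_1\le c_0\delta^2/4$.

Take $\omega\in\Omega$ with $r(\omega,t)\ge\delta$. Let $\omega_0$ be a nearest point of $\mathcal S_t$, at distance $R$. The geodesic from $\omega_0$ to $\omega$ contains a point $\omega_1$ with $r(\omega_1,t)=\delta$, and there $\cE_t\ge c_0\delta^2/2$ for large $N$. Applying (\ref{small}) in the basis where $\omega_1\in\Omega$ shows that $\mathrm{dist}(\omega_1,\mathcal S_t)\le C$. Since $\omega_0$ is also a nearest point to $\omega_1$, we have $\mathrm{dist}(\omega_0,\omega_1)\le C$. Convexity then gives
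\begin{equation}
\cE_t(\omega)\ge c(1+R).
\end{equation}
Taking the partial trace of $e^{-R}\omega_0\le\omega\le e^R\omega_0$ gives $e^{-R}\le\omega_0\le e^R$. Hence $\omega\ge e^{-2R}$ and $\|t\|\le\delta_1e^R$. The region $r\ge\delta$ therefore contributes at most $C(2+\|t\|)^{-cN}$ to the integral in (\ref{mb}). Together with (\ref{loc}) this proves the last assertion of the lemma; the $3k^2$ integrations over $\Omega$ raise the common power of $N$ to $N^{-7k^2/2}$.

\emph{Asymptotics.} For bounded $\zeta$ only $r\le\delta$ matters. Use the linear splitting in (\ref{four}), and rescale $H$ and $h$ by $\sqrt N$. The bounds (\ref{hb}) and (\ref{loc}) allow dominated convergence. The limit is the gaussian integral of $k^2$ copies of $e^{-Q}$, times $e^{-S(p)}$. It equals a numerical constant times $\cD^{-k^2/2}$ times the value of the integrand at its stationary point. The choice of splitting acts as a shear in $(H,h)$ and does not affect the determinant. This proves (\ref{mass}).

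Finally, insert $e^{-\langle W,KW\rangle}$ with a bounded $K\ge0$ on $\mathbb C^{Nk}$. This replaces $\bA[p'+ih]$ by $\bA[p'+ih]+K/N$. The bounds persist, and near the saddle the integrand is multiplied by $e^{-\Tr K/N}+o(1)$. Using both $K$ and $2K$, we find that $\langle W,KW\rangle-\Tr K/N\to0$ in probability. Linearity gives (\ref{lln}). The argument for $V'$ is the same.

\section{}\label{AC}

In this Appendix we prove Eq.~(\ref{ferm}). We use the fermionic color-flavor transformation \cite{zi,fk}. After the Grassmann variables are integrated out, it states that for Haar $U'\in U(n)$ and any matrices $C_0,C_1,C_2$ of compatible sizes,
\begin{equation}\label{cft}
\E\big|\det\big(C_0+C_1^\dagger(1_m\otimes U')C_2\big)\big|^2=\int d\mu(Z)\det\begin{pmatrix}C_0&-C_1^\dagger(Z\otimes1)C_1\\C_2^\dagger(Z^\dagger\otimes1)C_2&C_0^\dagger\end{pmatrix}.
\end{equation}
Here $d\mu\propto\det(1+ZZ^\dagger)^{-n-2m}dZ$ is a probability measure on complex $m\times m$ matrices.

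Take $m=2k$ and $n=N-2k$. Under $\E_\Psi$ we have $U=\Psi_AM_B^{-1}\Psi_B^\dagger+U'$, where $U'$ is a Haar unitary between the orthogonal complements of the columns of $\Psi_B$ and $\Psi_A$. The direct sum of the $k$ maps (\ref{map}) then has the form $(\mathsf P-U'\mathsf R,\ \mathsf C)$. Here $\mathsf P$ collects the components of $\bA\phi+Y\chi\ell$ orthogonal to $\Psi_A$, and $\mathsf R$ those of the $\bB$ term orthogonal to $\Psi_B$. The map $\mathsf C$ has $5k^2$ components and does not depend on $U'$. All three maps are bounded uniformly in the frames.

Put $p'=\sqrt{s(1-s)}\,Z^{-1}$ and $q'=\sqrt{s(1-s)}\,Z^\dagger$. Taking the Schur complement of $Z\otimes1$ in (\ref{cft}) gives
\begin{equation}\label{FI}
\E_\Psi|J|^2=c_{N,k}\int\frac{\mathcal I(Z)\,dZ}{\det(1+ZZ^\dagger)^{4k}},\qquad
\mathcal I=\frac{\det(\mathsf P^\dagger p'\mathsf P+\mathsf R^\dagger q'\mathsf R\,|\,\mathsf C)}{\det(p'+q')^n}.
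\end{equation}
The measure multiplying $\mathcal I$ is finite. We use the variable $\hat Z=\sqrt{s(1-s)}\,q^{-1/2}Zq^{-1/2}$, in which
\[
p'=p^{1/2}\hat Z^{-1}p^{1/2},\qquad q'=q^{1/2}\hat Z^\dagger q^{1/2}.
\]

\emph{The saddle is a global maximum.} Let $\mathcal F(\hat Z)$ be $\RE F_k(p',q';0,0)$ evaluated for the limiting operators, using the Fuglede-Kadison determinant $\Delta=\exp(\Tr\otimes\tau)\log|\cdot|$. We claim that, with distance measured in norm,
\begin{equation}\label{gmax}
\mathcal F(\hat Z)\le-c\min\big\{1,\ \mathrm{dist}(\hat Z,\,1\otimes U(k))^2\big\}.
\end{equation}

Write $\ba,\bb$ as columns; as $p,q$ are diagonal, this only transposes $\hat Z$. By (\ref{bal}),
\[
\pi_1=1-p^{1/2}\ba\ba^\dagger p^{1/2},\qquad \pi_2=q^{1/2}\bb\bb^\dagger q^{1/2}
\]
are projections with $\mathsf E\pi_i=q$. Put $K_i=\pi_i-q$ and
\[
R_i=\hat Z\pi_i\hat Z^\dagger+1-\pi_i,\qquad R_i'=\hat Z^\dagger\pi_i\hat Z+1-\pi_i .
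\]
Both have determinant $\Delta(\hat Z\pi_i+1-\pi_i)^2$, by block triangularity. This equals $|\det\hat Z|^2\Delta(\ba[p'])^2$ for $i=1$ and $\Delta(\bb[q'])^2$ for $i=2$. Also $\det\mathsf ER_i=\det\mathsf ER_i'=|\det\hat Z\,\det(p'+q')|$. Hence
\begin{equation}\label{jen}
e^{4\mathcal F}=\prod_{i=1,2}\frac{\Delta(R_i)}{\det\mathsf ER_i}\,\frac{\Delta(R_i')}{\det\mathsf ER_i'}.
\end{equation}

Write $\hat Z=u_1\mathsf c^{-1}\mathsf su_2$ with unitary $u_1,u_2$, $\mathsf s=\mathrm{diag}(\sin\theta_j)$ and $\mathsf c=\mathrm{diag}(\cos\theta_j)$. Replace $R_i$ by $\mathsf cu_1^\dagger R_iu_1\mathsf c$ and $R_i'$ by $\mathsf cu_2R_i'u_2^\dagger\mathsf c$, which leaves (\ref{jen}) unchanged. The new operators lie between $0$ and $1$, and their expectations are at least $s$. Their centered parts are
\[
\mathsf s\,u_2K_iu_2^\dagger\,\mathsf s-\mathsf c\,u_1^\dagger K_iu_1\,\mathsf c,\qquad
\mathsf s\,u_1^\dagger K_iu_1\,\mathsf s-\mathsf c\,u_2K_iu_2^\dagger\,\mathsf c .
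\]
Let $\eta$ be the sum of the $L^2$ norms of these four operators. Since $\log(1+y)\le y-cy^2$ on $[-1,C]$, we get $\mathcal F\le-c\eta^2$. Sandwich the first expression with $\mathsf s$ and the second with $\mathsf c$, and add. This gives
\begin{equation}\label{anti}
\|\{u_2^\dagger(\mathsf c^2-\mathsf s^2)u_2,\,K_i\}\|_2\le C\eta .
\end{equation}

We need two facts about $2\times2$ matrices $h$. First, suppose that a hermitian $h$ anticommutes with $K_1$ and $K_2$. Compress $\{h,\pi_i\}=\{h,q\}$ by $1-\pi_1$ and by $\pi_2$, respectively. This gives
\[
\ba\big[p^{1/2}\{h,q\}p^{1/2}\big]=0,\qquad \bb\big[q^{1/2}\{h,p\}q^{1/2}\big]=0 .
\]
The two arguments coincide because $pq$ is a scalar. So $h=0$ by (R3).

Second, suppose that $h$ commutes with $K_1$ and $K_2$. Then $(1-\pi_i)(hp+qh)\pi_i=0$. Thus a matrix similar to $hp+qh$ preserves $\bb$, and one similar to its adjoint preserves $\ba$. Therefore $hp+qh$ is a scalar, and so is $h$.

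In finite dimension both facts are quantitative, and they extend to $\mathbb C^2\otimes\mathbb C^k$ by expansion in a hermitian basis of the second factor. The first fact and (\ref{anti}) give $\mathsf s,\mathsf c=2^{-1/2}+O(\eta)$. Then $\|[u_1u_2,K_i]\|_2\le C\eta$, and the second fact puts $u_1u_2$ within $C\eta$ of $1\otimes U(k)$. This proves (\ref{gmax}).

\emph{Away from the saddle.} Let $\hat Z$ range over a compact set of invertible matrices. The matrix in the numerator of $\mathcal I$ is bounded. Apart from a bounded number of extra rows and columns, it differs from $\bA[p']\oplus\bB[q']$ by a matrix of bounded rank and one of norm $O(N^{-1/2})$. Along any convergent sequence of $\hat Z$, its singular value distribution therefore converges. Upper semicontinuity of the logarithmic integral and (\ref{gmax}) give
\[
|\mathcal I|\le e^{-cN}
\]
outside a fixed neighborhood of $1\otimes U(k)$, for large $N$. The constant $c$ does not depend on the compact set.

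The bound extends to all $\theta_j\in[0,\pi/2]$ as follows. By (\ref{cft}), $\mathcal I$ is a trigonometric polynomial of degree at most $2n$ in each $\theta_j$, divided by the $n$-th power of $(\det\mathsf c)^2\det(1+ZZ^\dagger)$. The latter function is continuous and positive on the closed cube, so it is nearly constant on boxes of small fixed size. By the Bernstein-Walsh inequality, the supremum of such a polynomial on one of these boxes is at most $e^{cN/4}$ times its supremum on a sufficiently large closed box in the interior. Thus the whole complement of the neighborhood contributes $O(e^{-cN})$ to the integral in (\ref{FI}), with a smaller $c$.

\emph{Near the saddle.} Here $\bA[p']$ and $\bB[q']$ have bounded inverses. With $t_d=\zeta_d/\sqrt N$ we have
\[
\mathcal I=\mathcal A\,e^{NF_k(p',q';t_d,t_d^\dagger)},
\]
where $\mathcal A$ is $\det(p'+q')^{2k}$ times the determinant of the identity plus a matrix of bounded rank and norm. It is bounded and equicontinuous in $(\hat Z,t_d)$, uniformly in the frames. At $t_d=0$ and $\hat Z=u\in U(k)$ the phases $\det u$ cancel, and $\mathcal A=\Theta_j^k$ with
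\begin{equation}\label{Theta}
\Theta_j=\det\big(\|\mathsf P\,\cdot\|_p^2+\|\mathsf R\,\cdot\|_q^2\ \big|\ \mathsf C\big)\ge0 .
\end{equation}
Here the maps refer to a single factor (\ref{map}) with $\lambda_i=z_N$.

Write $\hat Z=\hat Z'u$, with $\hat Z'-1$ normal to $1\otimes U(k)$. By (\ref{gauge}), the only effect of $u$ on $F_k$ is to replace its third argument by $ut_du^\dagger$. By (\ref{gmax}), the real part of the Hessian is negative definite in the $7k^2$ normal directions. So Laplace's method applies after rescaling by $\sqrt N$.

The complexified normal space is identified with the space of $(\dot p,\dot q)$, modulo the kernel of the quadratic form, by a map depending only on $s$ and $k$. The gaussian integral therefore gives $c_k(s)N^{-7k^2/2}\cD^{-k^2/2}$ times the exponential of the stationary value. By (\ref{stat}) that value is $\Phi_N+\sigma\Tr u\zeta_du^\dagger\zeta_d^\dagger$. A possible constant phase is removed by taking moduli, since the left hand side of (\ref{FI}) is non-negative. Integration over $u$ gives (\ref{ferm}).

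\section{}\label{AD}

It remains to evaluate (\ref{Theta}) for bounded $\zeta$. All limits here are in probability under $\mathfrak m/|\mathfrak m|$. By (\ref{lln}) and (\ref{bal}), $M_A=M_B\to1$. The $i$-th column $\hat v_i$ of $\hat V$ equals $(\bA W_i)e+o(1)$.

Let $\vartheta_A(\phi)=M_A^{-1/2}\Psi_A^\dagger\bA\phi$, viewed as $k$ blocks of size $2\times2$, and define $\vartheta_B(\psi)$ likewise. For $J_0$, the columns of $Y$ lie in the span of $\Psi_A$. The form in (\ref{Theta}) is then
\[
\|\phi\|^2-\|\vartheta_A(\phi)\|_p^2+\|\psi\|^2-\|\vartheta_B(\psi)\|_q^2 ,
\]
and up to $o(1)$ the components of $\mathsf C$ are
\[
\vartheta_A(\phi)_i+\chi_iL-\vartheta_B(\psi)_i,\qquad e^\dagger\vartheta_B(\psi)_i\,e,\qquad i=1,\dots,k .
\]
The kernels of $\vartheta_A$ and $\vartheta_B$ contribute a factor one.

Up to $o(1)$, the adjoint of $\vartheta_A$ sends $(h_i)$ to $\sum_i\bA[h_i]W_i$. Hence (\ref{lln}) gives $\vartheta_A\vartheta_A^\dagger\to\cC_a^{\oplus k}$, and likewise $\vartheta_B\vartheta_B^\dagger\to\cC_b^{\oplus k}$. By polar decomposition, the bordered matrix reduces in the limit to $k$ copies of the one in Lemma~\ref{L3}. Thus $\Theta_0\to(\cD\sigma)^k$.

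For $J_1$, write $\xi\ell=\bA\phi_0+\xi^\perp$, with $\xi^\perp$ orthogonal to the range of $\bA$ for $\|\cdot\|_p$. Then $\|\xi^\perp\|_p^2=d(\xi)$. Shift $\phi$ by $-\chi_k\phi_0$, which has unit Jacobian. Applying (\ref{lln}) to matrices $K$ of rank one gives $\Psi_A^\dagger\xi^\perp\to0$. So $\chi_k$ disappears from $\mathsf C$ in the limit, and enters the form only through $d(\xi)|\chi_k|^2$. By the last statement of Lemma~\ref{L3}, the $k$-th block contributes $\cD\,d(\xi)$ in place of $\cD\sigma$. This completes the proof of Lemma~\ref{LF}.

\end{document}
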